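# Payoff Design for Sensor Network Localization Games: Trilateration Is the Exact Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor network localization (SNL) in the plane can be posed as a potential game in which each non-anchor node chooses its own position estimate. We ask for which sensing graphs the payoffs can be designed so that the true localization is the only Nash equilibrium (NE). The potential may be any lower semicontinuous, nondecreasing function of the absolute range residuals, chosen with knowledge of the true positions. We show that a design exists for every generic placement if and only if all nodes can be reached from the anchors by trilateration. In that case edge weights suffice, and the error of every NE is linear in the noise. Otherwise, there is an open set of placements on which every design has an NE that misplaces all the unreached nodes. The proof rests on a new result about the finite motions of frameworks with a prescribed set of collinear nodes.

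## I. Introduction

The nodes of a wireless sensor network often have to infer their positions from ranges to their neighbors and from a few anchors with known positions. For generic placements, these data determine all positions exactly when the grounded sensing graph is generically globally rigid [3]. The least-squares estimate is then stable under small noise [4]. The simplest localization method is trilateration, which repeatedly locates a node from three located neighbors. It covers only part of the globally rigid graphs.

Potential games [6] appear to offer more. Each non-anchor node becomes a player that adjusts its estimate to fit its own ranges, and an NE is taken as the localization [1], [2], [5]. Xu et al. [1] study such a game with errors in both ranges and anchor positions. Their Theorem 1 states that generic global rigidity makes the noiseless NE unique; see also [2, Prop. 1]. The argument shows that the global minimizer of the potential is unique. An NE, however, need only minimize the potential in each player's variable separately, and we will see that the statement fails for NE.

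Payoffs in an engineered game are a design choice [7]. One can reweight the measurements, use robust losses, or combine the residuals nonadditively. It is therefore natural to ask when some design makes the uniqueness statement true.

Existing works mainly concern local minimizers of a given objective. Flips caused by nearly collinear reference nodes are well known [8]. The squared-range objective has incorrect local minimizers for one sensor with three anchors [9] and for complete anchor-free networks [10], [11]. For the latter, one extra dimension removes them [12]. Such examples do not settle our question, since a player may jump out of a local minimum and a designer may change the objective. In formation control, [13] constructs globally stabilizing gradient laws for triangulated graphs, and [14] finds obstructions for directed formations with cycles. Both concern continuous dynamics. We know of no earlier characterization of the graphs on which payoff design can eliminate incorrect NE.

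This paper gives that characterization, node by node: the nodes that payoff design can always localize are exactly those that trilateration reaches. Sufficiency follows by encoding a trilateration order in the weights. The main contribution is necessity, which requires one set of placements that defeats all potentials at once. We also determine when the game of [1] has a unique NE for all generic placements. This happens only when no two players are neighbors.

## II. Problem Formulation

### A. SNL problem

Consider a network in $\mathbb R^2$ with players $\mathcal N_s=\{1,\dots,N\}$ and a set $\mathcal N_a$ of $M\ge3$ anchors. The sensing graph $\mathcal G=(\mathcal N,\mathcal E)$ has node set $\mathcal N=\mathcal N_s\cup\mathcal N_a$. Its edges are the player–player edges $\mathcal E_{ss}$, the anchor–player edges $\mathcal E_{as}$, and all anchor pairs $\mathcal E_{aa}$. Ranges are measured on $\mathcal E_m=\mathcal E_{ss}\cup\mathcal E_{as}$.

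A *configuration* is a family $x=(x_v)_{v\in\mathcal N}$ of points. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. We orient the edges arbitrarily, write $x_e=x_v-x_u$ for $e=(u,v)$, and put $\|x-y\|_\infty=\max_v\|x_v-y_v\|$.

The data are reported anchor positions $a_l$ and ranges $d_e>0$. Their discrepancy from a configuration $z$ is
$$
\nu(z)=\max\Big\{\max_{l\in\mathcal N_a}\|a_l-z_l\|,\ \max_{e\in\mathcal E_m}\big|d_e^2-\|z_e\|^2\big|\Big\}.
$$
The true placement is denoted by $x^\star$, so the noise level is $\nu(x^\star)$.

### B. Potential game formulation

Each player chooses a point of a compact convex set $\Omega$, which contains the true positions and has the origin in its interior. A *profile* is a configuration with $x_i\in\Omega$ for all players and $x_l=a_l$ for all anchors.

Fix a continuous, strictly increasing function $\varphi:[0,\infty)\to\mathbb R$, such as $\varphi(t)=t$ or $\varphi(t)=t^2$. The residuals are
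$$
\rho_e(x)=\big|\varphi(\|x_e\|)-\varphi(d_e)\big|,\qquad e\in\mathcal E_m .
$$

**Definition 1 (admissible potential).** A potential is *admissible* if $\Phi(x)=\Psi(\rho(x))$, where $\Psi:[0,\infty)^{\mathcal E_m}\to\mathbb R$ is lower semicontinuous and nondecreasing in each argument.

The function $\Psi$ may depend on the graph, the data and $x^\star$. The class includes edge-dependent Huber and truncated losses, the largest residual, and the number of violated constraints. It also includes
$$
\Phi_\omega(x)=\sum_{e\in\mathcal E_m}\omega_e\big(\|x_e\|^2-d_e^2\big)^2,\qquad \omega_e>0. \tag{1}
$$
For (1), player $i$ minimizes the sum $J_i$ of the terms at its own edges. The game of [1] has all $\omega_e=1$.

**Definition 2 (NE).** A profile $x^\Diamond$ is an *NE* if $\Phi(x^\Diamond)\le\Phi(x_i,x^\Diamond_{-i})$ for every player $i$ and every $x_i\in\Omega$.

These are the pure equilibria of any game having $\Phi$ as an exact, weighted or ordinal potential [6]. For (1) with unit weights, they are the global NE of [1, Def. 1].

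### C. Uniqueness by design

The graph condition of [1] is the following. We use it only where stated.

**Assumption 1.** $\mathcal G$ is generically globally rigid, that is, the edge lengths of a generic configuration determine it up to congruence.

Call a set $S\supseteq\mathcal N_a$ *closed* if every node outside $S$ has at most two neighbors in $S$. The smallest closed set is the *trilateration closure* $S_{\rm tri}$. It is obtained from $\mathcal N_a$ by repeatedly adding a node with three neighbors in the current set. We address two questions.

1. For which graphs does every generic placement admit an admissible potential whose only noiseless NE is $x^\star$?
2. On the other graphs, which players can be made accurate in every NE?

## III. Uniqueness and Multiplicity of NE

We begin with what weights can achieve. Number the players so that $1,\dots,n_0$ are those of $S_{\rm tri}$, in the order in which they are added. For $\tau\in(0,1]$, give weight $\tau^i$ to each edge joining player $i$ to an anchor or to a player $j<i$. The following theorem is proved in Appendix II.

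**Theorem 1.** *Suppose that no three points of $x^\star$ are collinear. There is a constant $C$, depending only on $\mathcal G$, $x^\star$ and $\Omega$, such that whenever $\nu(x^\star)\le1$, every NE $x^\Diamond$ of (1) with these weights satisfies*
$$
\max_{i\le n_0}\|x_i^\Diamond-x_i^\star\|\le C\Big(\nu(x^\star)+\sqrt\tau\,\max_{i\le N}\|x_i^\Diamond-x_i^\star\|\Big).
$$
*In particular, if $S_{\rm tri}=\mathcal N$ and $C\sqrt\tau\le\frac12$, every NE has error at most $2C\nu(x^\star)$, and the noiseless NE is unique.*

For the converse we use the following placements.

**Definition 3 (flat configuration).** Let $S\supseteq\mathcal N_a$. A configuration $z_v=(s_v,h_v)$ is *$S$-flat* if $h_v=0$ for $v\in S$, and the numbers $s_v$ $(v\in\mathcal N)$ and $h_v$ $(v\notin S)$ are algebraically independent over $\mathbb Q$.

The points of an $S$-flat configuration are distinct, and three of them are collinear only if all three nodes belong to $S$. For a set $I$ of connected components of $\mathcal G-S$, let $z^I$ be obtained by reflecting those components in the horizontal axis. It is again $S$-flat, with the same edge lengths as $z$.

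Moving $S$ slightly off the axis removes this ambiguity under Assumption 1. Our main result shows that no design removes the corresponding equilibria. Its proof is in Appendix IV.

**Theorem 2.** *Let $S\ne\mathcal N$ be closed, and let $\mathcal G-S$ have $c$ components. Let $z$ be $S$-flat, with all points of all $z^I$ in the interior of $\Omega$. For every sufficiently small $\delta>0$ there is $\varepsilon>0$ such that, for all data with $\nu(z)\le\varepsilon$ and every admissible potential:*

*i) for each $I$ there is an NE within $\delta$ of $z^I$, so there are at least $2^c$ NE;*

*ii) these NE are also local minimizers of the potential.*

*The number $\varepsilon$ may depend on $\varphi$, but it does not depend on $\Psi$.*

The difficulty lies in the independence of $\Psi$. For one smooth potential with a nonsingular Hessian, the implicit function theorem keeps a local minimizer near $z^I$. But the designer moves after the data are fixed, and may put overwhelming weight on a flexible subgraph. That subgraph might lower its residuals slightly by moving far from $z^I$. The next result, proved in Appendix III, shows that such a motion gains nothing.

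**Proposition 1.** *Let $z$ be $S$-flat for some $S\supseteq\mathcal N_a$. There is $r>0$ with the following property. Let $\mathcal E_{aa}\subseteq F\subseteq\mathcal E$, and let configurations $x^k$ converge to $\bar x$, where*
$$
\|\bar x-z\|_\infty\le r,\qquad \bar x_l=z_l\ \ (l\in\mathcal N_a),\qquad \|\bar x_e\|=\|z_e\|\ \ (e\in F).
$$
*Then, for every $\eta>0$ and all large $k$, there is a configuration $y^k$ with*
$$
\|y^k-z\|_\infty<\eta,\qquad y^k_l=x^k_l\ \ (l\in\mathcal N_a),\qquad \|y^k_e\|=\|x^k_e\|\ \ (e\in F).
$$

**Remark 1.** Polynomial maps do not have this property in general. The map $(t,u)\mapsto(u,tu)$ sends both $(0,0)$ and $(t_0,0)$ to zero, but for $u\neq0$ it takes the value $(u,t_0u)$ only at $t=t_0$. The constant rank theorem does not apply here either, since every cycle inside $S$ carries a self-stress at $z$. Eftekhari et al. [15] characterize infinitesimal rigidity with a prescribed collinear set, whereas Proposition 1 concerns finite motions. Its role resembles that of the weight-independent bounds for linear least squares [16].

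The two theorems answer the questions of Section II-C. The corollaries below concern noiseless data and are proved in Appendix V.

**Corollary 1.** *The following are equivalent.*

*i) $S_{\rm tri}=\mathcal N$.*

*ii) For every generic placement, some weights make $x^\star$ the only NE of (1).*

*iii) There is $\varphi$ such that, for every generic placement, some admissible potential has $x^\star$ as its only NE.*

*Moreover, for every generic placement, weights can make all players of $S_{\rm tri}$ arbitrarily accurate in every NE. For each $\varphi$, there are $b>0$ and a nonempty open set of placements on which every admissible potential has an NE with error at least $b$ at every player outside $S_{\rm tri}$.*

The weights in Corollary 1 depend on the geometry through $\tau$. This dependence is unavoidable.

**Corollary 2.** *Let Assumption 1 hold, and fix positive weights, for instance those of [1]. Then $x^\star$ is the only NE of (1) for every generic placement if and only if $\mathcal E_{ss}=\emptyset$.*

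## IV. Examples

The following networks are disk graphs with $M<N$, as in [1]. Take sensing radius $2.5$. Place three anchors near $(-2,0)$, $(0,0)$ and $(2,0)$, and place $n\ge2$ players near each of $(-1,1)$ and $(1,1)$. All players sense one another, and each senses its two nearest anchors.

The players and the middle anchor form a clique, in which each outer anchor has at least three neighbors. Thus the graph can be built by trilateration from a triangle of players, and Assumption 1 holds. Semidefinite programming even recovers every generic placement exactly [18].

Nevertheless, $S_{\rm tri}=\mathcal N_a$. Choose an $\mathcal N_a$-flat $z$ near the stated points and a large disk $\Omega$. By Theorem 2, for every placement close enough to $z$, every admissible potential has an NE in which all players are about $2$ units from their true positions. This holds for zero noise and for all small errors in the ranges and anchor positions. One additional measurement, from any player to its third anchor, gives $S_{\rm tri}=\mathcal N$, and then Theorem 1 applies.

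Next, take $c$ copies of this network with $n=2$, spaced $10$ units apart along the axis. Assumption 1 still holds, with $N=4c$ and $M=3c$. On an open set of placements, every admissible potential has at least $2^{N/4}$ NE.

## V. Concluding Remarks

We have shown that trilateration from the anchors is the exact graph condition under which range residuals can always be combined into a potential game whose only NE is correct. A guarantee beyond it must restrict the geometry, select among equilibria, or leave this class of games.

The negative result is a worst-case statement. It holds on an open set of placements, but the proof does not estimate the size of that set. Natural next problems are i) explicit bounds on $\varepsilon$, ii) equilibria that resist joint deviations by several players, and iii) networks in three dimensions.

## Appendix I: Graph Theory

For an edge set $F$, let $Z(F)\subseteq\mathbb C^F$ be the space of *circulations*, that is, edge functions with zero net inflow at every node. We use the bilinear pairing $\langle f,u\rangle=\sum_e f_eu_e$. The space $Z(F)^\perp$ consists of the edge differences of functions on the nodes. Both spaces are defined by linear equations with integer coefficients. Products of edge functions are taken entrywise.

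A field of edge vectors $w_e=(X_e,Y_e)\in\mathbb C^2$ is *compatible* if $X,Y\in Z(F)^\perp$. A real compatible field consists of the edge vectors of a configuration. That configuration is determined by the position of one node in each component of $(\mathcal N,F)$.

Let $w$ be compatible and let $P$ be a partition of $F$. A *$P$-load* is a pair of circulations $(f,g)$ such that
$$
\sum_{e\in B}(X_eg_e-Y_ef_e)=0\qquad\text{for every class }B\in P. \tag{2}
$$
One may think of the classes as rigid bodies and of (2) as their torque balance. We call $w$ *$P$-regular* if, for every $P$-load, the restrictions of $f$ and $g$ to each class are circulations. We use three facts.

**(R1)** If $P$ has one class, every compatible field is $P$-regular.

**(R2)** Applying one matrix $L\in GL_2(\mathbb C)$ to all $w_e$ preserves $P$-regularity. Indeed, applying $L$ also to all $(f_e,g_e)$ multiplies (2) by $\det L$.

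**(R3)** Put $Z_P=\bigoplus_{B\in P}Z(B)$, and choose a complement $W$ of $Z_P$ in $Z(F)$ with a rational basis. Pairs from $Z_P$ satisfy (2) by compatibility. Hence $w$ is $P$-regular exactly when the map $T_w:W\times W\to\mathbb C^P$ given by the left sides of (2) is injective. The matrix of $T_w$ is linear in $w$. So regularity is an open condition, and its failure is given by polynomial equations.

## Appendix II: Proof of Theorem 1

Let $x$ be an NE and write $\nu=\nu(x^\star)$. Put $\Delta_i=\max_{1\le j\le i}\|x_j-x_j^\star\|$ and $\Delta_0=0$. The constants below depend only on $\mathcal G$, $x^\star$ and $\Omega$.

Fix $i\le n_0$. Let $H_i$ be the sum of $(\|x_e\|^2-d_e^2)^2$ over the edges from $i$ to anchors and earlier players. If player $i$ moves to $x_i^\star$, each of these terms becomes at most $C_1(\nu+\Delta_{i-1})^2$. Each other term at $i$ becomes at most $C_1(\nu+\Delta_N)^2$ and has weight at most $\tau^{i+1}$. Since $\tau^iH_i\le J_i(x)\le J_i(x_i^\star,x_{-i})$,
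$$
\sqrt{H_i}\le C_2\big(\nu+\Delta_{i-1}+\sqrt\tau\,\Delta_N\big).
$$

Player $i$ has three neighbors $j$ among the anchors and earlier players. For each of them, the number $q_j=\|x_i-x_j^\star\|^2-\|x_i^\star-x_j^\star\|^2$ satisfies $|q_j|\le\sqrt{H_i}+C_3(\nu+\Delta_{i-1})$. Also,
$$
q_j-q_{j'}=2(x_{j'}^\star-x_j^\star)^{T}(x_i-x_i^\star).
$$
The three neighbors are not collinear, so these equations bound $x_i-x_i^\star$. We obtain
$$
\Delta_i\le C_4\big(\nu+\Delta_{i-1}+\sqrt\tau\,\Delta_N\big).
$$
Iterating up to $i=n_0$ proves the inequality. If $n_0=N$ and $C\sqrt\tau\le\frac12$, the last term can be absorbed on the left. Without noise, $x^\star$ has zero potential and is therefore an NE. $\square$

## Appendix III: Proof of Proposition 1

We write $s_e$ and $h_e$ for the coordinates of $z_e$.

The first lemma describes the leading order of a small motion of a collinear framework. Differentiating with respect to generic coordinates is an algebraic form of the Sard-type argument used for stresses by Connelly [17]. Here it can be iterated.

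**Lemma 1.** *Let the numbers $s_v$ be algebraically independent. Suppose that $m\in\mathbb C^F$ satisfies $ms,\ m^2s\in Z(F)^\perp$, and let $Q$ be the partition of $F$ into level sets of $m$. Then the field $(s,ms)$ is $Q$-regular.*

*Proof.* Let $(f,g)$ be a $Q$-load, so that
$$
\sum_{e\in B}(g_e-m_ef_e)s_e=0,\qquad B\in Q. \tag{3}
$$
For each node $v$, the partial derivative with respect to $s_v$ on $\mathbb Q(s_u:u\in\mathcal N)$ extends to a derivation $\partial_v$ of $\mathbb C$, because the characteristic is zero. Applied entrywise, $\partial_v$ preserves $Z(F)^\perp$. Thus
$$
\begin{aligned}
0&=2\langle g,\partial_v(ms)\rangle-\langle f,\partial_v(m^2s)\rangle\\
&=2\sum_e(\partial_vm_e)(g_e-m_ef_e)s_e+\sum_e(2m_eg_e-m_e^2f_e)\,\partial_vs_e .
\end{aligned}
$$
The first sum vanishes by (3), since $\partial_vm_e$ is constant on each class. The second is the net inflow of $g'=2mg-m^2f$ at $v$. Hence $g'$ is a circulation. As $g'-mg=m(g-mf)$, the pair $(g,g')$ is again a $Q$-load.

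By iteration, all terms of the sequence $f_0=f$, $f_1=g$, $f_{k+1}=2mf_k-m^2f_{k-1}$ are circulations. For $k\ge1$ they equal $m^kf+km^{k-1}(g-mf)$. Therefore
$$
p(m)f+p'(m)(g-mf)\in Z(F)\qquad\text{for every polynomial }p.
$$
By Hermite interpolation, $p$ and $p'$ can be prescribed freely at the distinct values of $m$. So the restrictions of $f$ and of $g-mf$ to each class are circulations. Since $m$ is constant on a class, the same holds for $g$. $\square$

For $\alpha\in\mathbb C^*=\mathbb C\setminus\{0\}$, define the complex rotation $R(\alpha)$ by
$$
R(e^{\mathrm i\theta})=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad\theta\in\mathbb C .
$$
Its entries are Laurent polynomials in $\alpha$ over $\mathbb Q(\mathrm i)$, and $R(\alpha\beta)=R(\alpha)R(\beta)$. For $\alpha\in(\mathbb C^*)^F$, put $w(\alpha)_e=R(\alpha_e)z_e$.

We need two standard facts about an irreducible complex affine curve [20]. The complement of a finite subset is connected and dense in the Euclidean topology. A nonconstant regular function on that complement is unbounded.

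**Lemma 2.** *Let $z$ be $S$-flat. Let $\Gamma\subseteq(\mathbb C^*)^F$ be an irreducible algebraic curve through $(1,\dots,1)$ on which $w(\alpha)$ is compatible. Let $P$ put two edges in the same class when their coordinates agree identically on $\Gamma$. Then $w(\alpha)$ is $P$-regular for all but finitely many $\alpha\in\Gamma$.*

*Proof.* **Step 1: an intermediate scale.** Keep $s$ fixed and let the heights vary. We claim that some $t>0$ has the following property. Suppose that $\max_v|h_v|\le t^2$, that $F'\subseteq F$, and that $\beta\in(\mathbb C^*)^{F'}$ gives a compatible field on $F'$ with
$$
\beta_{e_0}=1\ \text{ for some }e_0\in F',\qquad \max_{e\in F'}|\beta_e-1|=t .
$$
Then $w(\beta)$ is $Q$-regular for some partition $Q$ of $F'$ that has at least two classes and keeps edges with equal $\beta_e$ together.

Otherwise, take counterexamples $(h^k,\beta^k)$ with $t_k\to0$. After passing to a subsequence, $F'$ and $e_0$ are fixed and $\beta^k_e=\exp(\mathrm i\theta^k_e)$ with $\theta^k/t_k\to m$. Here $m_{e_0}=0$ and $\max_e|m_e|=1$. The fields have coordinates
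$$
X^k=s\cos\theta^k-h^k\sin\theta^k,\qquad Y^k=s\sin\theta^k+h^k\cos\theta^k .
$$
Since $h^k=O(t_k^2)$,
$$
X^k\to s,\qquad Y^k/t_k\to ms,\qquad 2(s-X^k)/t_k^2\to m^2s .
$$
All these vectors lie in $Z(F')^\perp$. By Lemma 1, $(s,ms)$ is regular for the partition $Q$ into level sets of $m$, which has at least two classes. By (R3), $(X^k,Y^k/t_k)$ is $Q$-regular for large $k$, and by (R2) so is $(X^k,Y^k)$. For large $k$, edges with different $m_e$ also have different $\beta^k_e$. This contradiction proves the claim.

**Step 2: small heights.** Assume $\max_v|h_v|\le t^2$. We show that, for every nonempty union $F'$ of classes of $P$, the restriction of $w(\alpha)$ to $F'$ is regular for the induced partition at all but finitely many $\alpha\in\Gamma$. We use induction on the number of classes, starting from (R1).

Let $F'$ have at least two classes. Let $\Gamma^\circ$ be $\Gamma$ without the finitely many exceptional points of the proper subunions of $F'$. Fix $e_0\in F'$ and put $\beta_e=\alpha_e/\alpha_{e_0}$ for $e\in F'$. Some $\beta_e$ is not identically $1$. It equals $1$ at $(1,\dots,1)$, so it is nonconstant.

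The continuous function $\max_{e\in F'}|\beta_e-1|$ therefore takes arbitrarily small and arbitrarily large values on the connected set $\Gamma^\circ$. Choose $\alpha\in\Gamma^\circ$ where it equals $t$. By Step 1 and (R2), the restriction of $w(\alpha)$ to $F'$ is $Q$-regular for a partition $Q$ whose classes are proper subunions of $F'$.

Every $P$-load on $F'$ is a $Q$-load. Its restriction to a class of $Q$ is thus a pair of circulations, and hence a $P$-load on that class. Because $\alpha\in\Gamma^\circ$, its restrictions to the classes of $P$ are circulations. So the restriction of $w(\alpha)$ to $F'$ is regular at this one point. By (R3), the points where regularity fails form a proper algebraic subset of $\Gamma$, which is finite.

**Step 3: arbitrary heights.** Choose a rational $\lambda>0$ with $\lambda\max_v|h_v|\le t^2$. By algebraic independence, the field $\mathbb Q(\mathrm i)(s,h)$ has an automorphism that fixes $\mathrm i$ and every $s_v$ and sends each $h_v$ to $\lambda h_v$. Extend it to a field automorphism of $\mathbb C$.

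Applied coordinatewise, it maps $\Gamma$ bijectively onto an irreducible algebraic curve through $(1,\dots,1)$ with the same partition $P$. It commutes with $R$, and it preserves compatibility and the rank condition in (R3). Step 2 for the configuration $(s,\lambda h)$ now gives the conclusion for $z$. $\square$

*Proof of Proposition 1.* There are finitely many sets $F$, so fix one. Let $\mathcal Y$ be the real algebraic set of configurations $x$ with $x_l=z_l$ for all anchors and $\|x_e\|=\|z_e\|$ on $F$. For $x\in\mathcal Y$, write $x_e=R(\alpha_e(x))z_e$ with $|\alpha_e(x)|=1$.

Consider partitions $P$ of $F$ that have $\mathcal E_{aa}$ inside one class. Let $\mathcal Y_P\subseteq\mathcal Y$ be the algebraic subset on which $\alpha(x)$ is constant on each class. Call $P$ *good* if $z$ lies in the closure of the set of configurations in $\mathcal Y_P$ whose edge vectors are $P$-regular. The one-class partition is good by (R1).

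We first show that the sets $\mathcal Y_P$ with $P$ good cover a neighborhood of $z$ in $\mathcal Y$. Otherwise, $z$ is in the closure of their complement in $\mathcal Y$, which is semialgebraic. The Nash curve selection lemma [19, Prop. 8.1.13] gives an analytic semialgebraic arc $\gamma$ on $(-1,1)$ with $\gamma(0)=z$ and $\gamma((0,1))$ in that complement. By analyticity, the whole arc lies in $\mathcal Y$.

Let $P$ group the edges whose functions $\alpha_e\circ\gamma$ coincide. The arc lies in $\mathcal Y_P$, so $P$ is not good. In particular, $P$ has several classes and $\alpha\circ\gamma$ is nonconstant. Its coordinates are analytic and algebraic functions of one variable. Hence the Zariski closure of its image is an irreducible curve, and this curve satisfies the hypotheses of Lemma 2 with partition $P$. A nonconstant analytic arc meets a finite set only at isolated parameters. So $P$-regular points of the arc accumulate at $z$, and $P$ is good. This is a contradiction.

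Choose $r$ so that the covering includes all points of $\mathcal Y$ within $r$ of $z$. Then $\bar x\in\mathcal Y_P$ for a good $P$. Pick a $P$-regular $\tilde x\in\mathcal Y_P$ with $\|\tilde x-z\|_\infty<\eta$. For each class $B$, there is a rotation $R_B$ with $R_B\bar x_e=\tilde x_e$ for all $e\in B$. For a configuration $x$ and angles $\vartheta\in\mathbb R^P$, define
$$
u_e(x,\vartheta)=R(e^{\mathrm i\vartheta_B})R_B\,x_e,\qquad e\in B .
$$
This field has the same lengths as $x$ on $F$, and both of its coordinates annihilate $Z_P$. Let $f^1,\dots,f^q$ be the rational basis of $W$ in (R3). The field is compatible exactly when
$$
\sum_{e\in F}f^j_e\,u_e(x,\vartheta)=0,\qquad j=1,\dots,q. \tag{4}
$$

These $2q$ real equations hold at $(\bar x,0)$. Their derivative in $\vartheta$ there is the transpose of the matrix of $T_{\tilde x}$, so it is surjective. By the implicit function theorem, (4) has solutions $(x^k,\vartheta^k)$ with $\vartheta^k\to0$. The corresponding fields are the edge vectors of configurations $\tilde y^k\to\tilde x$.

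All anchor pairs belong to one class. Hence an orientation-preserving isometry takes $\tilde y^k_l$ to $x^k_l$ for all anchors $l$. Both sequences tend to the distinct points $z_l$, so these isometries tend to the identity. Applying them to $\tilde y^k$ gives configurations $y^k\to\tilde x$ with the required anchors and lengths. $\square$

## Appendix IV: Proof of Theorem 2

Each $z^I$ is $S$-flat and satisfies $\nu(z^I)=\nu(z)$. It thus suffices to construct the NE near $z$ and to take the smallest of finitely many thresholds. Let $r$ be given by Proposition 1.

**Step 1: the move of one player.** Let $L$ be a set of neighbors of a player $i$. Consider the points $p$ with $\|p-z_j\|=\|z_i-z_j\|$ for all $j\in L$.

If $|L|=2$, these are $z_i$ and its reflection in the line through the two neighbors. If $|L|\ge3$, the only such point is $z_i$. This is clear when the neighbors are not collinear. When they are collinear, $L\subseteq S$, so $i\in S$ because $S$ is closed. Then $z_i$ lies on their line and equals its own reflection.

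By compactness, the following holds for all sufficiently small $\delta\le r/2$. Suppose that $\|\bar x_j-z_j\|\le2\delta$ for all $j\ne i$, and that $\|\bar x_i-\bar x_j\|=\|z_i-z_j\|$ for $j\in L$.

- If $|L|\ge3$, then $\|\bar x_i-z_i\|\le r$.
- If $|L|=2$, then $\bar x_i$ or its reflection in the line through the two points $\bar x_j$, $j\in L$, is within $r$ of $z_i$.

We also take $\delta<\min_{v\notin S}|h_v|$, and small enough that the $2\delta$-disks around the points $z_v$ are disjoint and lie in $\Omega$.

**Step 2: domination of residuals.** Let $K$ be the set of profiles in which every player is within $\delta$ of its position in $z$. Let $D$ be the set of profiles in which all players, with at most one exception, are within $2\delta$. We claim that there is $\varepsilon\in(0,\delta]$ such that, whenever $\nu(z)\le\varepsilon$,
$$
\text{for every }x\in D\text{ there is }y\in K\text{ with }\rho_e(y)\le\rho_e(x)\text{ for all }e\in\mathcal E_m. \tag{5}
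$$

Otherwise, there are data with $\nu(z)\to0$ and profiles $x^k$ violating (5). Pass to a subsequence along which the exceptional player $i$ is fixed and $x^k\to\bar x$. Put
$$
F=\{e\in\mathcal E:\|\bar x_e\|=\|z_e\|\}\supseteq\mathcal E_{aa},
$$
and let $L$ be the set of neighbors of $i$ along $F$. We modify the point $x_i^k$ as follows.

- If $L=\emptyset$, replace it by $z_i$.
- If $L=\{j\}$, replace it by $x^k_j+\|x^k_i-x^k_j\|\,(z_i-z_j)/\|z_i-z_j\|$.
- If $|L|=2$ and $\|\bar x_i-z_i\|>r$, reflect it in the line through the two points $x_j^k$, $j\in L$.
- In all other cases, leave it unchanged.

No length on $F$ changes. By Step 1 and $2\delta\le r$, the modified configurations converge to a configuration within $r$ of $z$. For any $\eta\in(0,\delta]$, Proposition 1 therefore gives, for large $k$, profiles $y^k$ within $\eta$ of $z$ that have the same lengths on $F$ as $x^k$. In particular, $y^k\in K$, and its residuals on $F\cap\mathcal E_m$ equal those of $x^k$.

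For $e\notin F$, the residual of the original profile $x^k$ tends to
$$
\kappa_e=\big|\varphi(\|\bar x_e\|)-\varphi(\|z_e\|)\big|>0 .
$$
Choose $\eta$ so small that $|\varphi(\|y_e\|)-\varphi(\|z_e\|)|\le\kappa_e/2$ for all such $e$ whenever $\|y-z\|_\infty<\eta$. Then $\rho_e(y^k)<\rho_e(x^k)$ for $e\notin F$ and large $k$. This contradicts the choice of $x^k$ and proves (5).

**Step 3: the equilibrium.** Statement (5) does not involve $\Psi$. Given an admissible $\Phi$, let $x^\Diamond$ minimize it on the compact set $K$. A minimizer exists by lower semicontinuity. By (5) and monotonicity, $\Phi(x^\Diamond)\le\Phi(x)$ for all $x\in D$.

The set $D$ contains every unilateral deviation from $x^\Diamond$, as well as all profiles near $x^\Diamond$. Hence $x^\Diamond$ is both an NE and a local minimizer. The equilibria obtained for different $I$ are distinct because $\delta<\min_{v\notin S}|h_v|$. $\square$

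## Appendix V: Proofs of the Corollaries

*Proof of Corollary 1.* Theorem 1 gives i) $\Rightarrow$ ii). Since $\Omega$ is bounded, letting $\tau\to0$ in that theorem also gives the assertion about the players of $S_{\rm tri}$. The implication ii) $\Rightarrow$ iii) holds with $\varphi(t)=t^2$.

Now let $S_{\rm tri}\neq\mathcal N$ and fix any $\varphi$. Choose an $S_{\rm tri}$-flat $z$ near the origin, put $b=\min_{v\notin S_{\rm tri}}|h_v|$, and apply Theorem 2 with $\delta\le b/2$. All placements $x^\star$ in a small neighborhood of $z$ are within $\delta$ of $z$, and their exact data satisfy $\nu(z)\le\varepsilon$. The NE near the full reflection of $z$ has error at least $2|h_v|-2\delta\ge b$ at every $v\notin S_{\rm tri}$. The neighborhood contains generic placements, so iii) fails. $\square$

*Proof of Corollary 2.* Under Assumption 1 every player has at least three neighbors, since otherwise it could be reflected in a line through its neighbors. If $\mathcal E_{ss}=\emptyset$, then $J_i$ depends only on $x_i$ and vanishes only at $x_i^\star$. The NE is therefore unique.

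Otherwise, $(\mathcal N_s,\mathcal E_{ss})$ has a component with at least two players. The game splits over components, so we leave all other players at their true positions and discard them. Take an $\mathcal N_a$-flat $z$ near the origin. Take $r$ from Proposition 1, reduced so that $r<\min_i|h_i|$ and the $r$-disks around the points $z_i$ lie in $\Omega$. Let $K_r$ be the set of profiles in which every player is within $r$ of its position in $z$.

Each player has at least three neighbors, including another player, so its neighbors are not collinear in $z$. For the exact data of $z$, the only zero of $J_i(\cdot,z_{-i})$ is thus $z_i$. By compactness, there are $\delta\in(0,r]$ and $\kappa>0$ with the following property. If $\nu(z)\le\kappa$, $\Phi_\omega(x)\le\kappa$, and all players but one are within $\delta$ of their positions in $z$, then $x\in K_r$.

Take generic placements converging to the reflection of $z$. Their exact data satisfy $\nu(z)\to0$. Let $x^k$ minimize the corresponding potential on $K_r$. The minimum values tend to zero, so a subsequence of $x^k$ converges to a configuration with the anchors and edge lengths of $z$. By Proposition 1 with $F=\mathcal E$, for large $k$ there is a profile $y^k$ within $\delta$ of $z$ that has the same potential as $x^k$.

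For large $k$, a profitable unilateral deviation from $y^k$ would have potential below $\kappa$. It would then lie in $K_r$, contradicting minimality. So $y^k$ is an NE. It differs from the true placement, whose players lie on the opposite sides of the axis. $\square$
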